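# Arak Fields with Curved Boundaries and the Windows on Which They Are Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-color polygonal random field of Arak is rebuilt on an isotropic family of smooth curves whose smallest radius of curvature is $R$ and whose intersection numbers are locally bounded. Its partition function on a convex window is shown to equal the Arak–Surgailis expression times a sum over closed networks of T-junctions. This sum equals 1 if and only if the inradius of the window is at most $R$. On such windows the field restricts consistently to every disc. On all other windows consistency fails even for arbitrarily small discs, except possibly at a discrete set of intensities. For discs of radius less than $R$, a particle system and a reversible ergodic process generating the field are constructed. In the hyperbolic plane, curves of constant curvature at most 1 give a family that is consistent on all discs.

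## 1 Introduction

The polygonal random fields of Arak [1] and Arak and Surgailis [2] have an explicit partition function, are traced by a particle system, and are consistent under restriction of the window. Borkar and Mitter [4] used these properties to build a Monte Carlo scheme that slides a window across the field. They also proposed fields with curved boundaries, but did not claim consistency for them. Their Remark 5.2 gives the reason: a curve can leave the window and come back, which sets consistency against the Markov property.

A curve of small curvature cannot come back to a small disc. It is therefore natural to ask how large a window may be before the Arak–Surgailis theory breaks down. We answer this for Arak's weights (two colors, corners only), placed on curves of the kind proposed in [4]. The threshold is reached when the inradius of the window equals the smallest radius of curvature $R$. Re-entry does not account for this threshold. A long rectangle of height $2R$ permits re-entry, yet it has the explicit partition function and the correct law on every disc. What matters is whether the window can hold a finite network of arcs in which every arc ends on another one. Straight segments never form such a network.

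The closest earlier results concern straight lines. Schreiber [5] proved the partition function formula and consistency for general measures on lines, using growing convex windows, and we adapt his particle system. In [6] he expressed edge correlations through signed branching "webs", which are a precursor of our networks. Random graphs with T-junctions appear in [3]. Our finite approximation is the discrete field of Schreiber and van Lieshout [7] (see also [8]), drawn on curves, and we expand it by the classical weak-graph method [9]. The convergence of the approximation rests on the bound of Karlin, Oveis Gharan and Weber [10] for the number of stable matchings.

Section 2 defines the field. Section 3 computes its partition function, and Section 4 locates the threshold. Section 5 constructs the particle system and the reversible process. Section 6 treats the hyperbolic plane. The Appendix proves a counting lemma.

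## 2 Preliminaries

A *curve* is a simple $C^2$ curve in $\mathbb R^2$ both of whose ends go to infinity. We write $L(\cdot)$ for length, $|A|$ for area and $|\partial T|$ for perimeter. Let $\mu$ be a $\sigma$-finite measure on curves satisfying:

1. $\mu$ is invariant under Euclidean motions and reflections, and $\int L(c\cap A)\,\mu(dc)=\frac\pi2|A|$.
2. The $\mu$-essential supremum of the largest absolute curvature of $c$ is $1/R$, with $0<R<\infty$.
3. For each bounded set there is an $M\ge1$ such that almost every pair of curves has at most $M$ common points in that set.
4. $\mu$ is carried by a set of curves no two of which share an arc.

The last condition corresponds to (7) in Section 5 of [4].

**Example 2.1** Take finitely many graphs of nonconstant real-analytic periodic functions, as in Example 5.1 of [4]. Let $\mu$ be the normalized invariant measure on their congruent copies. Condition 3 holds because the fibers of a bounded subanalytic set have a bounded number of components [11].

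By condition 1 and Poincaré's formula [12], every rectifiable arc $a$ satisfies
$$\int \#(c\cap a)\,\mu(dc)=L(a). \tag{2.1}$$

A *window* is a bounded open convex set $T$, and $r(T)$ is its inradius. A *chord* is a component of $c\cap T$. Counting each chord of each curve gives a measure $\mu_T$ on chords. By (2.1),
$$m_T:=\mu_T(\text{all chords})=\tfrac12|\partial T|,\qquad \tfrac12\iint\#(c\cap c')\,d\mu_T\,d\mu_T=\tfrac\pi4|T|. \tag{2.2}$$
By invariance, almost every finite family of chords is *generic*. This means that the chords are transversal to each other and to the boundaries of the windows under discussion, that no three share a point, and that no two meet on these boundaries.

We use two kinds of finite unions of nondegenerate closed arcs of chords.

- In a *contour system*, arcs meet only at common endpoints, and each endpoint in $T$ belongs to exactly two arcs, lying on different chords. Such an endpoint is a *corner*. An endpoint on $\partial T$ is an *end*.
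- In a *closed network*, all arcs lie in $T$, each endpoint of an arc is an interior point of another arc, and the arcs have no other common points.

Let $\Gamma(c)_n$ and $\mathcal H(c)_n$ be the sets of contour systems and closed networks that use exactly one arc from each of the chords $c_1,\dots,c_n$. For an *intensity* $\lambda>0$ put
$$Z_T=\sum_{n\ge0}\frac{\lambda^n}{n!}\int d\mu_T^n\sum_{\gamma\in\Gamma(c)_n}e^{-\lambda L(\gamma)},\qquad
Y_T=\sum_{n\ge0}\frac{\lambda^n}{n!}\int d\mu_T^n\sum_{H\in\mathcal H(c)_n}e^{-2\lambda L(H)}.$$
The terms with $n=0$ equal 1. Normalizing the measure that defines $Z_T$ gives a random contour system. Give it one of its two proper black-and-white colorings, each with probability $\frac12$, and call the resulting law $P_T$.

For straight lines, $P_T$ is Arak's field and its partition function is [2], [5]
$$Z_T^0=\exp\Big(\tfrac\lambda2|\partial T|+\tfrac{\pi\lambda^2}{4}|T|\Big).$$
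For curves, $P_T$ is not the trimmed field of [4]. It uses curves of the same kind, with Arak's weights.

Let $n(\gamma)$ be the number of arcs of $\gamma$. The following lemma is proved in the Appendix.

**Lemma 2.1** *Consider $N$ generic chords, any two meeting at most $M$ times. There is $C=C(M)$ such that for all $w>0$,*
$$\sum_\gamma w^{n(\gamma)}\le\exp\big(C\,[Nw+(Nw)^2+(Nw)^3]\big).$$
*The sum runs over all contour systems on these chords, a chord being allowed to carry any number of disjoint arcs.*

Taking $N=n$ and $w=n^{-2/3}$ gives
$$|\Gamma(c)_n|\le e^{3Cn}n^{2n/3}. \tag{2.3}$$
Hence $Z_T$ is finite, is analytic on $\operatorname{Re}\lambda>0$, and tends to 1 as $\lambda\downarrow0$. Moreover, under $P_T$ the mean measure of the chords in use has a bounded density with respect to $\mu_T$.

**Lemma 2.2** *$P_T$ is Markov: if $T=U\cup V$, with $U,V$ open and with rectifiable boundaries, then the restrictions to $U$ and $V$ are conditionally independent given the restriction to $W=U\cap V$.*

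*Proof.* By condition 4, the restriction to $W$ determines the chords whose arcs meet $W$. Given these chords, it has finitely many possible values. It also determines each such arc between its first and last visits to $W$.

Each remaining tail, and each arc that misses $W$, lies in exactly one of the disjoint relatively closed sets $T\setminus U$ and $T\setminus V$. The constraints and the length split between these two sets. The factors $\lambda^n/n!$ split by the multinomial formula. Finally, the colors on $U$ are determined by the contours in $U$ and the colors on $W$, and likewise for $V$. ∎

## 3 The Partition Function

**Theorem 3.1** *Under conditions 1–4, for every window $T$ and every $\lambda>0$,*
$$Z_T=Z_T^0\,Y_T .$$

We first prove an exact identity for finitely many chords and then pass to the limit.

Fix $N$ generic chords with $\nu$ crossings. The crossings cut the chords into $N+2\nu$ *edges*. Let $0<p\le1/12$ and $q=1-p$. Let $\eta_e$ be independent Bernoulli($p$) variables indexed by the edges, with expectation $E_p$, and set $\chi_e=(\eta_e-p)/\sqrt{pq}$.

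At a crossing $v$, let $a,a'$ be the two edges on one chord and $b,b'$ those on the other. Define a law $Q$ on $(\eta_a,\eta_{a'},\eta_b,\eta_{b'})$ by giving

- mass $1-2p$ to the empty pattern,
- mass $p(1-2p)$ to each of the two straight patterns $\{a,a'\}$ and $\{b,b'\}$,
- mass $p^2$ to each of the four corners.

Let $\Phi_v\ge0$ be the density of $Q$ with respect to the Bernoulli law. When $\prod_v\Phi_v>0$, the occupied edges form a contour system $\gamma$. Put
$$A(f)=E_p\Big[f(\gamma)\prod_v\Phi_v\Big].$$

Suppose $\gamma$ has $k$ corners and $j$ ends, so that $n(\gamma)=k+j/2$, and passes straight through $s$ crossings. It then occupies $k+s+j/2$ edges. Comparing its weight with that of the empty system gives
$$A(f)=\Theta\sum_\gamma f(\gamma)\Big(\frac{pq}{1-2p}\Big)^{k}\Big(\frac pq\Big)^{j/2}q^{s},\qquad \Theta=q^N\Big(1-\frac{p^2}{q^2}\Big)^{\nu}. \tag{3.1}$$
The weight of $\gamma$ in this sum is at most $(2p)^{n(\gamma)}$.

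**Lemma 3.1** *Let $\sigma=(1-3p)/q$, $\tau=\sqrt p\,(1-2p)/q^{3/2}$ and $\zeta=p(2-3p)/q^2$. Then*
$$A(1)=\sum_H\sigma^{n_2(H)}\tau^{n_3(H)}\zeta^{n_4(H)}. \tag{3.2}$$
*Here $H$ runs over the sets of edges that do not reach $\partial T$ and that contain, at each crossing, no edge, two opposite edges, three edges or four edges. The number of crossings of degree $i$ is $n_i(H)$.*

*Proof.* The products of the $\chi_e$ form an orthonormal basis, and the coefficients of $\Phi_v$ in it are moments under $Q$. Under $Q$ each edge is occupied with probability $p$, and two adjacent edges are occupied with probability $p^2$. Thus single edges and adjacent pairs have coefficient zero.

The centered moments of an opposite pair, of a triple and of all four edges are $p-3p^2$, $-p^2+2p^3$ and $2p^3-3p^4$. Hence
$$\Phi_v=1+\sigma(\chi_a\chi_{a'}+\chi_b\chi_{b'})-\tau\sum_{\text{triples}}\chi\chi\chi+\zeta\,\chi_a\chi_{a'}\chi_b\chi_{b'}. \tag{3.3}$$
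In the expansion of $\prod_v\Phi_v$, a term has nonzero mean only if each edge is chosen twice or not at all. The number of vertices of odd degree is even, so the signs cancel. ∎

**Lemma 3.2** *Let the $N$ chords be independent with law $\mu_T/m_T$, and let $N\to\infty$ with $pN\to\lambda m_T$. For bounded measurable $f$,*
$$\mathbb E\,A(f)\to\frac{Z_T}{Z_T^0}\int f\,dP_T .$$

*Proof.* We have $\Theta\le1$. By (2.2) and the law of large numbers for $U$-statistics, $\Theta\to1/Z_T^0$ in probability.

Apply Lemma 2.1 with $w=4p$. It shows that the sum in (3.1) is uniformly bounded, and that the terms with more than $K$ arcs contribute $O(2^{-K})$. It therefore suffices to treat systems with a fixed number $n$ of arcs.

A given set of at most $n$ chords carries a bounded number of these. So the systems that use some chord twice contribute $O(N^{n-1}p^n)\to0$.

Now let $\gamma$ lie on $n$ distinct chords. By (2.1), averaging $q^s$ over the other $N-n$ chords gives
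$$(1+o(1))\big(1-pL(\gamma)/m_T+O(p^2)\big)^{N-n}\to e^{-\lambda L(\gamma)}.$$
Also $\binom Nn(p/m_T)^n\to\lambda^n/n!$. Bounded convergence completes the proof. ∎

*Proof of Theorem 3.1.* We take the same limit in (3.2). Write $\langle F\rangle$ for the sum (3.2) with a factor $F(H)$ inserted. The main step is to show that $\langle n_3+n_4\rangle$ stays bounded.

Fix an edge $e$ joining two crossings. In $\prod_v\Phi_v$, replace $\eta_e$ by $x$ at one of these crossings and by $y$ at the other. Average over all other edges and call the result $F(x,y)\ge0$. The part of (3.2) with $e\in H$ is the coefficient of $\chi(x)\chi(y)$ in $F$. Thus
$$\langle 1_{e\in H}\rangle=pq\,[F(1,1)+F(0,0)-F(1,0)-F(0,1)]\le A(\eta_e)+pA(1),$$
because $A(\eta_e)=pF(1,1)$ and $A(1)=pF(1,1)+qF(0,0)$.

A chord has at most $MN+1$ edges, and $n_2(H)\le|H|$. Summing over $e$ gives
$$\langle n_2\rangle\le(MN+1)\big(A(n)+pN\,A(1)\big). \tag{3.4}$$

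Next apply $D=p\,\partial/\partial p$ to (3.1) and (3.2), keeping the chords fixed. In (3.1), $\Theta$ and $q$ decrease with $p$. The corner weight has $D\log\le2$, and the weight of an end has $D\log\le1$. In (3.2), we have $D\log\sigma\ge-4p$, $D\log\tau\ge\frac14$ and $D\log\zeta\ge\frac14$. Hence
$$\tfrac14\langle n_3+n_4\rangle-4p\langle n_2\rangle\le DA(1)\le2A(n).$$
By Lemma 2.1, $A(1)$ and $A(n)$ are bounded. With (3.4) this gives $\langle n_3+n_4\rangle\le C'$, uniformly in $N$ and in the chords. The terms of (3.2) with $n_3+n_4>K$ therefore sum to at most $C'/K$.

Each remaining $H$ consists of $n=n_3/2\le K/2$ maximal arcs and has weight $O(p^{n+n_4})$. There are $O(N^i)$ such sets that use $i$ chords. So only those with $i=n$ and $n_4=0$ survive in the limit, and these are the closed networks on distinct chords.

Since $\tau^2=p+O(p^2)$ and $\sigma=1-2p+O(p^2)$, the computation in Lemma 3.2 shows that their expected sum tends to the $n$th term of $Y_T$. Letting $K\to\infty$ gives $\mathbb E A(1)\to Y_T$. Lemma 3.2 identifies the same limit as $Z_T/Z_T^0$. ∎

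## 4 Consistency

Write $u_\theta=(\cos\theta,\sin\theta)$ and let $h_S(\theta)$ be the support function of a convex set $S$. The distribution $h_S+h_S''$ is a nonnegative measure. Call a window $S$ *round* if $h_S+h_S''\le R$. Discs of radius at most $R$ are round, and so are their nonempty finite intersections. A round window has perimeter at most $2\pi R$, and hence inradius at most $R$.

The next lemma is a variant of Blaschke's rolling theorem and of the Pestov–Ionin theorem [13].

**Lemma 4.1** *Let $S$ be compact and convex, possibly a point, with $h_S+h_S''\le r<R$. Let $G\not\subset S$ be compact. Suppose that each point of $G\setminus S$ is interior to a $C^2$ arc in $G$ of curvature at most $1/R$. Then the convex hull of $G\cup S$ contains a closed disc of radius $R$.*

*Proof.* Let $h$ be the support function of the hull, and let $U=\{h>h_S\}$, a nonempty open set. For $\theta\in U$, a support point $x$ lies in $G\setminus S$. The arc through $x$ is then perpendicular to $u_\theta$. Moving a signed distance $R\sin\varepsilon$ along it and using Taylor's formula gives, for small $\varepsilon$,
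$$h(\theta+\varepsilon)\ge\langle x,u_{\theta+\varepsilon}\rangle+\tfrac R2\sin^2\varepsilon .$$
Therefore
$$h(\theta+\varepsilon)+h(\theta-\varepsilon)-2h(\theta)\cos\varepsilon\ge R\sin^2\varepsilon.$$
The singular part of $h''$ is nonnegative, so $h+h''\ge R$ on $U$. If $U$ is the whole circle, then $h-R$ is a support function and we are done.

Otherwise we use the following fact.

(∗) If a Lipschitz function $g$ is positive on $(0,\ell)$, vanishes at both ends and satisfies $g+g''\ge R-r$, then $\ell>\pi$.

Indeed, integration against $\sin(\pi\theta/\ell)$ gives $(1-\pi^2/\ell^2)\int g\sin(\pi\theta/\ell)\,d\theta>0$.

Rotate so that $(-a,a)$ is a component of $U$. Applying (∗) to $h-h_S$ gives $\pi/2<a\le\pi$. Let $x$ be a support point in direction $0$, and let $B$ be the closed disc of radius $R$ centered at $x-Ru_0$.

The function $f=h-h_B$ satisfies $f(0)=0$, $f'(0-)\le0\le f'(0+)$, and $f+f''\ge0$ on $(-a,a)$. Since $a\le\pi$, variation of constants gives $f\ge0$ on $[-a,a]$.

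In particular $h_B\le h_S$ at $\pm a$. The complementary interval is shorter than $\pi$, so (∗) prevents $h_B-h_S$ from being positive there. Thus $h_B\le h$ everywhere. ∎

**Theorem 4.1** *Under conditions 1–4, for every window $T$ and every $\lambda>0$,*
$$Z_T=Z_T^0\ \text{ if } r(T)\le R,\qquad Z_T>Z_T^0\ \text{ if } r(T)>R.$$

*Proof.* Let $H$ be a nonempty closed network in $T$. Apply Lemma 4.1 with $G=H$ and with $S$ a point of $H$. Then the open set $T$ contains a closed disc of radius $R$, so $r(T)>R$. Hence $Y_T=1$ when $r(T)\le R$.

Now let $r(T)>R$. We must find a set of closed networks of positive measure. Choose a closed disc in $T$ of radius $\varrho>R$.

Sample a curve and a point on it with $\mu(dc)\,ds$, and record the arc of length 2 centered at that point. The support of the resulting measure, in the $C^2$ topology, is invariant under motions. By condition 2 it contains an arc whose curvature at the midpoint is some $k>1/\varrho$. We build a network from short pieces of copies of this arc.

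Take polar coordinates $(r,\theta)$ about the center of the disc. For a large integer $J$, put $\Delta=2\pi/J$ and use the chart
$$\theta=\Delta u,\qquad r=\varrho+\Delta^2v .$$
Place a copy with its midpoint at $(u_0,v_0)$. As $J\to\infty$, it converges in $C^1$ on compact parts of the chart to

- $v=v_0-a(u-u_0)^2$, if it is perpendicular to the radius and bends inwards;
- $v=v_0+b(u-u_0)^2$, if it is perpendicular to the radius and bends outwards;
- $u=u_0$, if it is tangent to the radius.

Here $a=\varrho^2(k-1/\varrho)/2>0$ and $b=\varrho^2(k+1/\varrho)/2$.

For $j\in\mathbb Z/J\mathbb Z$ consider the arcs
$$A_j:\ v=-a(u-j)^2,\qquad B_j:\ v=-(a+b)+b(u-j)^2,\qquad j-\tfrac12\le u\le j+\tfrac34 .$$
Let $C_j$ be the segment of $u=j+\frac34$ joining $B_{j+1}$ to $A_{j+1}$.

The left endpoints of $A_j$ and $B_j$ are interior to $A_{j-1}$ and $B_{j-1}$ respectively. Their right endpoints are interior to $C_j$. The endpoints of $C_j$ are interior to $A_{j+1}$ and $B_{j+1}$. There are no other common points, and all contacts are transversal.

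This pattern is stable under small $C^1$ perturbations. For large $J$ it is therefore realized in $T$ by $3J$ copies of our arc, and by all arcs sufficiently close to them. The corresponding $3J$-tuples of chords have positive measure. So $Y_T>1$, and Theorem 3.1 applies. ∎

**Corollary 4.1** *For every $\lambda>0$, as $T$ runs through squares of increasing size,*
$$\liminf |T|^{-1}\log Z_T>\pi\lambda^2/4 .$$
*Thus every family satisfying conditions 1–4 has a strictly larger pressure than straight lines of the same length density.*

*Proof.* Closed networks in disjoint subwindows $T_i$ combine into a closed network in $T$, so $Y_T\ge\prod_i Y_{T_i}$. Pack $T$ with squares of side $3R$. ∎

Call $P_T$ *locally consistent* if every point of $T$ lies in a disc $B\subset T$, of radius at most $R$, on which $P_T$ restricts to $P_B$. The discs may be as small as we please.

**Theorem 4.2** *Assume conditions 1–4.*

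*(a) If $r(T)\le R$, then for every $\lambda$ and every round $S\subset T$, the restriction of $P_T$ to $S$ is $P_S$. In particular, the $P_S$ with $S$ round form a consistent family of isotropic Markov random fields.*

*(b) If $r(T)>R$, the set of $\lambda$ for which $P_T$ is locally consistent has no accumulation point in $(0,\infty)$.*

*Proof.* (a) Suppose first that $\bar S\subset T$ and $h_S+h_S''\le r<R$. By Lemma 4.1, $T$ contains no set $G$ of the kind described there, relative to $\bar S$. We use this twice for a generic finite family of chords of $T$.

First, each chord meets $S$ in at most one arc, since an excursion between two visits would be such a set $G$. So the edges that meet $S$ correspond bijectively to the edges of the induced family of chords of $S$.

Second,
$$E_p\Big[\prod_{v\notin S}\Phi_v\ \Big|\ \eta_e,\ e\cap S\ne\emptyset\Big]=1. \tag{4.1}$$
To see this, expand by (3.3). In a surviving term, each edge that misses $S$ is chosen at both of its endpoints or at neither. Suppose some edge is chosen. From each $v\notin S$, follow each edge chosen at $v$ until it reaches the next crossing or $\bar S$. Let $G$ be the union of these arcs. Every nonconstant monomial in (3.3) contains two opposite edges, so each point of $G\setminus\bar S$ is interior to an arc in $G$. This is impossible, which proves (4.1).

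Thus, if $f$ depends only on $\gamma\cap S$, then $A(f)$ has the same value for the family in $T$ and for the induced family in $S$.

Now draw the $N$ chords as in Lemma 3.2. Given their number $N_S$, the induced chords are independent with law $\mu_S/m_S$, and $pN_S\to\lambda m_S$ in probability. Apply Lemma 3.2 to both windows, using Theorem 4.1 and the uniform bound on $A(f)$. This gives $\int f\,dP_T=\int f\,dP_S$. The colors agree in law by symmetry.

For a general round $S$, shrink it about an interior point by a factor $s<1$. Both $P_T$ and $P_S$ restrict to the field of the shrunken window. Let $s\uparrow1$.

(b) By (a), the fields on discs of radius at most $R$ agree on overlaps. They also transform covariantly under motions. Hence they have a constant mean number $\alpha$ of corners per unit area, and a constant mean length $\beta$ per unit area, uniformly distributed in direction. The same two constants apply in any window $T$ on which $P_T$ is locally consistent.

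We claim that the mean number of ends in such a window is $(2/\pi)\beta|\partial T|$. Let $d$ be the distance to $\partial T$, and put
$$X_\varepsilon(\gamma)=\frac1\varepsilon\int_{\gamma\cap\{d<\varepsilon\}}\Big|\frac{\partial d}{\partial s}\Big|\,ds .$$
Its mean is $(2/\pi)\beta\,|\{d<\varepsilon\}|/\varepsilon$, which tends to $(2/\pi)\beta|\partial T|$. Almost surely $X_\varepsilon$ tends to the number of ends, since these are transversal and lie at points where $\partial T$ has a tangent.

For a whole chord, $X_\varepsilon(c)\to2$ almost everywhere, and $\int X_\varepsilon\,d\mu_T\to|\partial T|=2m_T$. So this convergence holds in $L^1(\mu_T)$. The bounded density noted after (2.3) now allows us to take expectations under $P_T$. The claim follows.

The number of arcs is the number of corners plus half the number of ends. Therefore
$$\lambda\,\partial_\lambda\log Z_T=\int(n-\lambda L)\,dP_T=(\alpha-\lambda\beta)|T|+\frac\beta\pi|\partial T| .$$
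This holds in particular for all small discs, where $Z=Z^0$. Varying the radius gives $\alpha-\lambda\beta=\pi\lambda^2/2$ and $\beta/\pi=\lambda/2$.

So local consistency of $P_T$ at $\lambda$ implies $\partial_\lambda Y_T=0$. But $Y_T=Z_T/Z_T^0$ is analytic on $(0,\infty)$, exceeds 1, and tends to 1 as $\lambda\downarrow0$. Its derivative therefore has isolated zeros. ∎

**Remark 4.1** The arguments for $r(T)\le R$ involve only chords. They apply unchanged to the invariant measure on circles of radius $R$, since such a window contains no complete circle. The same is true of Section 5. This gives consistent isotropic Markov fields bounded by circular arcs.

**Remark 4.2** We do not know whether the exceptional set in (b) is empty. We also prove no useful upper bound on $Y_T-1$ above the threshold, and we do not construct a field on the whole Euclidean plane.

## 5 Process of Curved Random Fields

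We now carry the scheme of [4] over to curves, with a disc in place of the rectangle. Let $B$ be the open disc of radius $r<R$ about the origin, and let $e=(1,0)$. Define
$$\Sigma=\bigcup_{s\ge0}(B+se),\qquad t(x,y)=\begin{cases}\sqrt{x^2+y^2}-r&\text{on }B,\\[2pt] x-\sqrt{r^2-y^2}&\text{on }\Sigma\setminus B.\end{cases}$$
We regard $t$ as time. The region $\Sigma_b=\{t<b\}$ first grows concentrically to fill $B$. For $b\ge0$ it is the convex hull of $B$ and $B+be$.

The function $t$ has no local maximum along a chord. At such a point the chord would touch a circle of radius at most $r$ from the inside, which requires curvature at least $1/r>1/R$. So along each chord, $t$ decreases strictly to a unique *earliest point* and then increases strictly. The earliest point may lie on $\partial\Sigma$.

Particles move along chords in the direction of increasing $t$, according to rules adapted from [2] and [5]:

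(i) Chords are born according to a Poisson process of intensity $\lambda\mu_\Sigma$. Each emits a particle from its earliest point along each of its one or two branches.

(ii) Pairs $\{c,c'\}$, marked with one of their crossings, are born according to an independent Poisson process of intensity $\frac12\lambda^2\mu_\Sigma(dc)\mu_\Sigma(dc')$ per crossing. Each emits two particles from that crossing, one along each chord.

(iii) A particle turns onto a chord $c'$ with intensity $\lambda\mu_\Sigma(dc')$ per crossing of $c'$ with its path. By (2.1), the total rate is $\lambda$ per unit length.

(iv) Two particles that collide both die. A particle that reaches $\partial\Sigma$ dies.

Color the origin by a fair coin, and extend the coloring across the traces. For $s\ge0$, let $\xi_s$ be the image in $B+se$, translated back to $B$. Let $\mathcal R$ be reflection in the vertical diameter of $B$.

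**Theorem 5.1** *Assume conditions 1–4 and $r<R$. For $b\ge0$, the image traced in $\Sigma_b$ has law $P_{\Sigma_b}$. The process $\{\xi_s\}$ is stationary and Markov, with marginal $P_B$. Moreover, $\{\xi_s\}_{0\le s\le b}$ and $\{\mathcal R\xi_{b-s}\}_{0\le s\le b}$ have the same law.*

*Proof.* A generic contour system in $\Sigma_b$ has exactly one history. Indeed, the earliest point of each arc is either the earliest point of its chord, as in (i), or a corner. At that corner the other arc either starts, as in (ii), or stops, as in (iii). The remaining corners are collisions.

The likelihood of this history is the product of the intensities of its events, times the exponential of minus the integrated total rate. The events contribute one factor $\lambda\mu_{\Sigma_b}(dc)$ for each arc. By (2.2), the integrated rate is $\log Z^0_{\Sigma_b}$ for (i) and (ii) together. For (iii) it is $\lambda L(\gamma)$.

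Finite histories therefore have the measure defining $Z_{\Sigma_b}$, divided by $Z^0_{\Sigma_b}$. By Theorem 4.1 its total mass is 1. So there is no explosion, and the law is $P_{\Sigma_b}$.

By Theorem 4.2(a), each $\xi_s$ has law $P_B$. By condition 4, $\xi_s$ determines the particles alive at time $s$ and their chords. For $t\ge0$ the rules commute with horizontal translation. Hence $\{\xi_s\}$ is a time-homogeneous Markov process, and it is stationary. The last assertion follows from the invariance of $P_{\Sigma_b}$ under $x\mapsto b-x$. ∎

Fix $\Delta>0$. Let $K^+$ be the transition kernel of $\xi$ over time $\Delta$, and let $K^-=\mathcal RK^+\mathcal R$. Let $G$ be a real measurable function of the image with $\int e^{-G}dP_B<\infty$, for instance a negative log-likelihood.

Define a chain $\{\omega_n\}$ as in Section 4 of [4]. From $\omega$, propose $\omega'$ according to $\frac12(K^++K^-)$, and accept it with probability $\exp(-(G(\omega')-G(\omega))^+)$.

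**Theorem 5.2** *Under the assumptions of Theorem 5.1, $\{\omega_n\}$ is reversible for the law proportional to $e^{-G}P_B$. It converges to this law in total variation from almost every initial image.*

*Proof.* Theorem 5.1 gives
$$P_B(d\omega)K^+(\omega,d\omega')=P_B(d\omega')K^-(\omega',d\omega).$$
So the proposal is reversible for $P_B$, and the acceptance rule gives detailed balance.

An end of a curve cannot stay in two nonparallel strips. By rotation invariance, almost every curve therefore has no end that stays in a horizontal strip. Consequently, in the absence of births and turns, all particles die in finite time. Thus from almost every image the chain reaches a blank image with positive probability.

By translation invariance, a set of chords of positive measure joins the bottom of $\Sigma$ to its top. The birth of one such chord, and of nothing else, leads from either blank image to the other.

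The white image is therefore an accessible atom, and it has positive holding probability. Convergence follows from the ergodic theorem for irreducible aperiodic chains with an invariant probability [14, Ch. 13]. ∎

## 6 Extension to the Hyperbolic Plane

In the plane of curvature $-1$, a circle of radius $d$ has geodesic curvature $\coth d>1$. A family of curves can therefore be bent without ever reaching the threshold.

Fix $0<k\le1$. Let $\mu$ be the isometry-invariant measure on complete curves of constant geodesic curvature $k$, normalized as in condition 1. In the Poincaré disc these curves are circular arcs (hypercycles, or horocycles if $k=1$), so two of them meet at most twice. Define $P_T$ and $Z_T$ as before for hyperbolic discs $T$, using hyperbolic length and area.

**Theorem 6.1** *For every $\lambda>0$ and every disc $T$, we have $Z_T=Z_T^0$. There is an isometry-invariant two-color random field on the whole hyperbolic plane whose restriction to each disc $T$ is the Markov field $P_T$.*

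*Proof.* Formulas (2.1) and (2.2) remain valid [12]. Lemmas 2.1 and 2.2 and Section 3 use only these formulas, genericity and conditions 3 and 4.

It remains to replace Lemma 4.1. Let $S$ be a closed disc or a point. Let $G\not\subset S$ be a compact set, each of whose points outside $S$ is interior to an arc in $G$ of curvature $k$. At a point of $G$ farthest from the center of $S$, this arc touches a circle of some radius $d$ from the inside. Then $k\ge\coth d>1$, a contradiction.

So there are no nonempty closed networks, and $Z_T=Z^0_T$. The proof of Theorem 4.2(a) gives consistency for all pairs of nested discs. Kolmogorov's extension theorem yields the field. It is invariant because the family $\{P_T\}$ is covariant. ∎

## Appendix

We prove Lemma 2.1. Consider $h$ men and $h$ women, each with a strict ranking of the opposite group. A perfect matching is *stable* if no man and woman both prefer each other to their partners. By [10, Theorem 1.1], there are at most $K_0^h$ stable matchings, where $K_0\ge1$ is an absolute constant.

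Orient every component of a contour system. A component with one arc is a whole chord, and we call it a block of size 1. Cut every other component at some of its corners into blocks of two or three consecutive arcs. A closed component is cut at least once.

The *record* of a block lists:

- its chords, in order, and the direction of travel on each;
- its uncut corners;
- whether its first arc and its last arc reach $\partial T$.

There are at most $C_1N^j$ records of size $j$, where $C_1=C_1(M)$. Distinct blocks of one system have distinct records.

Fix the set of records. All that remains unknown is the position of the $h$ cut corners, and $h$ is at most the number of blocks. Each cut corner joins the last arc of a block to the first arc of a block, possibly the same one. Each of these $2h$ arcs is an initial piece of a known *ray*, which runs along a chord from an uncut corner. Call the rays of first arcs men and the rays of last arcs women.

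Consider a man and a woman on different chords that have common points other than their starting points. Select one of these points uniformly at random, independently for all such pairs. Each ray ranks the opposite group by how early it reaches the selected point. Rays with which it has no selected point come last, and ties are broken in a fixed order.

Say that a contour system with the given records *survives* if all its cut corners are selected. This has probability at least $M^{-h}$. A surviving system is determined by the matching that its cut corners define.

This matching is stable. Suppose a man and a woman prefer each other to their partners. Then they have a selected point, and each reaches it no later than its own cut corner. The point lies on both arcs and is the start of neither. Arcs meet only at common endpoints, so the point is the cut corner of both. The two rays are then partners, a contradiction.

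At most $K_0^h$ systems survive any selection. Taking expectations, at most $(MK_0)^h$ systems have the given records. Summing over sets of records,
$$\sum_\gamma w^{n(\gamma)}\le\prod_{j=1}^3\big(1+MK_0w^j\big)^{C_1N^j}\le\exp\Big(C_1MK_0\sum_{j=1}^3(Nw)^j\Big).\qquad∎$$
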